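# On the Limits of Uniform Consistency for Bayes Estimates: Dice with Countably Many Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A die has countably many sides, and a class of events is given. We ask for a prior, giving every sample positive probability, whose posterior puts the chances of all these events near their observed frequencies, uniformly over samples of size $n$. Such a prior exists if and only if every sample of size $n$ can be imitated on the class, to within $o(1)$, by a sample showing only $o(n)$ different sides. When the condition holds, some prior achieves the sharp exponent found by Diaconis and Freedman for a single coin. When it fails, every prior goes wrong on a dense $G_\delta$ of sample sequences. The condition is strictly weaker than finite Vapnik–Chervonenkis dimension. For infinitely many dependent coins, it holds for the individual biases and fails for the pairwise probabilities.

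## 1. Introduction

Diaconis and Freedman (1990) found a form of Bayesian consistency that holds for every sample. Take a die with finitely many sides, and a prior that spreads its mass over the whole simplex. After any $n$ throws, the posterior odds on a small $h$-neighborhood of the observed frequencies are at least

$$\psi(h,\epsilon)\,e^{n(1-\epsilon)g(h)}. \tag{1.1}$$

The exponent $g(h)$ is sharp, and is the same for any number of sides. Only the constant $\psi$ feels the dimension. So it is natural to ask how much of (1.1) survives with countably many sides.

Full support is no longer enough even for ordinary consistency (Freedman, 1963). We therefore ask whether there is *any* prior that works, among those whose posterior is defined for every sample. The answer depends on the neighborhoods. Fix a class $\mathcal C$ of events, and call two probabilities close if they nearly agree on every event in $\mathcal C$.

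One might expect the dividing line to be finite Vapnik–Chervonenkis (VC) dimension, as it is for distribution-free laws of large numbers. It is not. The right condition is "compressibility": each sample of size $n$ has nearly the same frequencies on $\mathcal C$ as some sample with only $o(n)$ different sides. The second sample may use sides that do not occur in the first. If $\mathcal C$ is compressible, some prior satisfies (1.1), with the same $g$. If not, no prior is uniformly consistent at any rate.

Here is an example. Infinitely many coins are tossed together, with arbitrary dependence, and finitely many land heads each time. There is a prior under which, whatever happens in $n$ tosses, the odds that *all* the biases are within $h$ of the observed frequencies are at least (1.1). This class has infinite VC dimension, and every Dirichlet prior fails on it. If the chances that two given coins both land heads are added to the list, then every prior fails.

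The prior constructed here is peculiar: after some samples, it is nearly sure that the next throw will show a new side. For classes of infinite VC dimension, this behavior is shown to be unavoidable.

Section 2 states the results and section 3 explains the ideas. The lower bounds are proved in section 4. The prior is built in section 5, and its posterior is estimated in section 6. Section 7 has the examples.

**History.** Fudenberg, He and Imhof (2017) give bounds valid for all samples when some sides are rare. Fudenberg, Lanzani and Strack (2023) extend the Diaconis–Freedman theorem to priors without full support. Ganesh and O'Connell (1999, 2000) prove large deviation principles for posteriors, on finite sets and for Dirichlet priors. Belomestny et al. (2023) give sharp finite-sample bounds for one linear functional of a Dirichlet posterior. Freedman (1965) shows that most priors on a countably infinite set are inconsistent, in the sense of category; Theorem (2.5) below concerns all priors. The frequentist problem for infinitely many dependent coins is studied by Blanchard, Cohen and Kontorovich (2024). I know of no earlier description of the classes that admit a uniformly consistent prior, and no earlier example with infinite VC dimension.

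Several ingredients are borrowed. Approximating a sample by a small one goes back to Vapnik and Chervonenkis (1971). Approximations using new points are called "weak" in discrete geometry; see Bukh and Nivasch (2017). Countable mixtures in which the data select the component were used by Freedman and Diaconis (1983), to produce inconsistency. Lemma (5.6) is a drift condition in the style of Foster (1953). Studying a posterior through imagined future observations, as in Lemma (4.2), is a familiar device; see Fong, Holmes and Walker (2023).

## 2. The theorems

Let $X$ be the countable set of sides. For a summable vector $v$ on $X$, write $|v|=\sum_i|v_i|$ and $v(A)=\sum_{i\in A}v_i$. Let $\mathcal C$ be a nonempty class of subsets of $X$, and put

$$\|v\|=\sup_{A\in\mathcal C}|v(A)|.$$

Then $\|v\|\le |v|$. For probabilities, $\|\theta-p\|\le\frac12|\theta-p|$.

A *sample* is a nonzero, finitely supported vector $x$ of counts. Its size is $|x|$, its number of different sides is $s(x)$, and its frequency vector is $p_x=x/|x|$. Write $\theta^x=\prod_i\theta_i^{x_i}$. If $\nu$ is a finite measure on the set of probabilities on $X$, put

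$$\nu[x]=\int\theta^x\,\nu(d\theta).$$

Throughout, a *prior* is a probability $\mu$ with $\mu[x]>0$ for all $x$. The posterior is $\mu_x(d\theta)=\theta^x\mu(d\theta)/\mu[x]$. Let

$$r(x)=\int\|\theta-p_x\|\,\mu_x(d\theta),\qquad 
R(x,h)=\frac{\mu_x\{\|\theta-p_x\|<h\}}{\mu_x\{\|\theta-p_x\|\ge h\}}.$$

(2.1) **Definition.** The prior $\mu$ is *uniformly consistent over* $\mathcal C$ if $\sup_{|x|=n}r(x)\to0$ as $n\to\infty$.

Equivalently, $\inf_{|x|=n}R(x,h)\to\infty$ for each $h>0$.

(2.2) **Definition.** Let $\kappa(x)$ be the least integer $b$ for which there is a sample $x^*$ with

$$|x^*|=|x|,\qquad s(x^*)\le b,\qquad \|x^*-x\|\le b.$$

Taking $x^*=x$ shows that $\kappa(x)\le|x|$. For $t\ge1$, let $\beta(t)=\max\{\kappa(x):|x|\le t\}$, and put

$$\gamma=\limsup_{t\to\infty}\beta(t)/t.$$

The class $\mathcal C$ is *compressible* if $\gamma=0$.

For $p,t\in[0,1]$, let $K(p,t)=p\log\frac pt+(1-p)\log\frac{1-p}{1-t}$, with the usual conventions at the boundary. The exponent of Diaconis and Freedman is

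$$g(h)=\inf\{K(p,t):|p-t|\ge h\},\qquad 0<h<\tfrac12. \tag{2.3}$$

Since $K$ is lower semicontinuous on the square, the infimum is attained, and $g$ is positive and left continuous. Also $g(h)\le K(0,h)<1$.

(2.4) **Theorem.** For any nonempty class $\mathcal C$ of subsets of a countable set, the following are equivalent.

a) Some prior is uniformly consistent over $\mathcal C$.

b) $\mathcal C$ is compressible.

c) There are a prior and constants $\psi(h,\epsilon)>0$ such that
$$R(x,h)\ge\psi(h,\epsilon)\,e^{|x|(1-\epsilon)g(h)}$$
for all samples $x$, all $h\in(0,\frac12)$ and all $\epsilon\in(0,1)$.

Plainly c) implies a). That a) implies b) follows from a more precise result. Give $X^\infty$ the product of the discrete topologies, and let $x^{(n)}$ count the first $n$ terms of a sequence.

(2.5) **Theorem.** For every prior, the sequences along which
$$\limsup_{n\to\infty}r(x^{(n)})\ge\gamma^2/24$$
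form a dense $G_\delta$ in $X^\infty$.

The exponent in c) cannot be raised.

(2.6) **Proposition.** Suppose $\mathcal C$ contains a set other than $\emptyset$ and $X$. If $\mu$ is uniformly consistent over $\mathcal C$ and $0<h<\frac12$, then
$$\limsup_{n\to\infty}\ \frac1n\log\inf_{|x|=n}R(x,h)\le g(h).$$

## 3. Heuristics

Suppose a Bayesian is uniformly consistent, and has seen $n$ throws. She expects another $\delta n$ throws to have nearly the same frequencies on $\mathcal C$ as the first $n$. The imagined throws show at most $\delta n$ different sides. So she can compress the sample by simulation.

For the converse, start with a uniform prior on the observed sides. This does well when those sides occur many times each. The trouble comes from sides seen only a few times. Their chances stay uncertain in relative terms, and a rich class $\mathcal C$ can add up the errors.

The remedy is to give such sides almost no chance, and to read them as a message. For each sample $z$ there will be a hypothesis. It gives tiny chances to the rare sides of $z$, and moves their share to a compressed version, where it enters as a set of Dirichlet prior counts. If the data $x$ resemble $z$, the posterior under this hypothesis is essentially that for a die with $o(n)$ sides, and is centered near $p_x$ as far as $\mathcal C$ can tell. Such a die has exponent $g(h)$.

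The data must be made to select a hypothesis resembling them. To arrange this, the negative logarithms of the tiny chances are taken to be slopes of a concave function, at the points $z_i$. Among the tangents to a concave function, the lowest at $x_i$ is the one that touches there. This favors $z_i=x_i$. A wrong hypothesis can gain on the sides used for its compression, but there are too few of those to matter.

Finally, the hypotheses need summable weights. Whenever hypothesis $z$ would mislead at $x$, we add enough weight to hypothesis $x$ to overrule it. The new weight may mislead at other samples, so the step is repeated. The main estimate shows that the resulting series converges.

## 4. Proofs of the lower bounds

Let $|x|=n$, and let $q$ be a probability with at most $m$ atoms. Round the entries of $nq$ up or down, keeping the total $n$. This changes the vector by at most $m$ in the norm $|\cdot|$. Hence

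$$\kappa(x)\le m+1+n\|q-p_x\|. \tag{4.1}$$

(4.2) **Lemma.** Let $|x|=n$ and $1\le m\le n$. Put $\rho=\sup_{|y|=m}r(x+y)$. Draw $\theta$ from $\mu_x$, and then draw a sample $y$ of size $m$ from $\theta$. Then
$$E\|p_y-p_x\|\le 6n\rho/m .$$
Consequently, $\kappa(x)\le m+1+6n^2\rho/m$.

*Proof.* Given $y$, the law of $\theta$ is $\mu_{x+y}$. So $E\|\theta-p_{x+y}\|\le\rho$. On the other hand,
$$E(\theta-p_{x+y}\mid\theta)=\frac n{n+m}(\theta-p_x).$$
By Jensen's inequality, $E\|\theta-p_x\|\le2\rho$. Therefore $E\|p_{x+y}-p_x\|\le3\rho$. Now
$$p_{x+y}-p_x=\frac m{n+m}(p_y-p_x),$$
which gives the first claim. For the second, use (4.1) with $q=p_y$, for a $y$ that does no worse than average. □

**Proof of (2.5).** We may assume $\gamma>0$. Let $O_k$ be the open set of sequences with $r(x^{(n)})>\gamma^2/24-1/k$ for some $n\ge k$. The set in the theorem is $\bigcap_kO_k$. By Baire's theorem, it is enough to show that each $O_k$ is dense.

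Fix an initial segment, with counts $w$. There are samples $x$ with $|x|\to\infty$ and $\kappa(x)\ge(\gamma-o(1))|x|$. Deleting $|w|$ observations from a compression of $x+w$ shows that
$$\kappa(x)\le\kappa(x+w)+2|w|.$$
Apply (4.2) to $x+w$, with $n=|x+w|$ and $m=\lceil\gamma n/2\rceil$:
$$\sup_{|y|=m}r(w+x+y)\ \ge\ \frac{m}{6n^2}\,\bigl[\kappa(x+w)-m-1\bigr]\ \ge\ \frac{\gamma^2}{24}-o(1).$$
So the segment has a continuation in $O_k$. □

**Proof of (2.6).** This is a reduction to the sharpness argument of Diaconis and Freedman for the coin. Fix a nontrivial $A\in\mathcal C$, and let $\nu$ be the prior law of $\theta(A)$. Given that $j$ of the first $n$ throws fall in $A$, the law of $\theta(A)$ is proportional to
$$e^{-nK(j/n,t)}\,\nu(dt).$$
This conditional law is also an average of the laws of $\theta(A)$ under the $\mu_x$ with $|x|=n$ and $x(A)=j$. By uniform consistency it concentrates near $j/n$, uniformly in $j$. Hence $\nu$ charges every interval of positive length in $[0,1]$.

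Fix $\epsilon>0$. Take a minimizing pair $(p,t)$ in (2.3); necessarily $0<t<1$. Moving $t$ slightly away from $p$, we find a closed interval $I\subset(0,1)$ of positive length on which $|t-p|>h$ and $K(p,t)<g(h)+\epsilon$. Let $j=\lfloor np\rfloor$. For large $n$, both inequalities hold with $j/n$ in place of $p$. The conditional probability of $I$ is then at least $\nu(I)e^{-n(g(h)+\epsilon)}$. Some $x$ in the average does at least as well, and for that $x$,
$$R(x,h)\le e^{n(g(h)+\epsilon)}/\nu(I).\qquad\square$$

## 5. The construction of the prior

In this section and the next, $\mathcal C$ is compressible. The object is to prove (2.4c).

### The threshold

We need real numbers $T(s)$, for $s=1,2,\dots$, such that

$$T(1)=3,\qquad 0\le T(s+1)-T(s)\le\frac1{s+1},\qquad T(s)\to\infty,\qquad \frac{T(s)^3\,\beta(sT(s))}{s}\to0. \tag{5.1}$$

For each fixed $j$, we have $j^3\beta(js)/s\to0$. So there is a nondecreasing sequence $J(s)\ge3$, tending to infinity so slowly that $J(s)^3\beta(sJ(s))/s\to0$. The recursion
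$$T(s+1)=\min\{J(s+1),\,T(s)+1/(s+1)\}$$
then gives (5.1). Note that $T(s)\le3+\log s$.

Fix $s_0$ so large that

$$T(s)\ge30\quad\text{and}\quad 7\,T(s)^3\beta(sT(s))\le s\qquad\text{for } s\ge s_0. \tag{5.2}$$

It will be increased once more, in (5.6).

### The hypotheses

Let $z$ be a sample. Abbreviate $s=s(z)$, $T=T(s)$ and $b=\beta(sT)$. Call a side *light* if $0<z_i\le T-1$, and *heavy* if $z_i>T-1$. Let $z^\circ$ be the restriction of $z$ to its light sides, so $|z^\circ|\le sT$. Choose a vector of counts $z^*$, with support $B$, such that
$$|z^*|=|z^\circ|,\qquad\|z^*-z^\circ\|\le b,\qquad \#B\le\min(b,s).$$
If $z^\circ=0$ or $s\le b$, take $z^*=z^\circ$. Otherwise use (2.2). Put
$$H=\{\text{heavy sides}\},\qquad L=\{\text{light sides}\}\setminus B,\qquad D=H\cup B,\qquad U=L\cup D.$$
Then $D$ is nonempty and disjoint from $L$, the sample $z$ is carried by $U$, and $\#U\le s+\min(b,s)$.

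The hypothesis attached to $z$ is the measure $\nu_z=\sigma_z+\lambda_z$, whose two *pieces* are as follows.

- $\sigma_z$ is the law of the random probability $\theta$ on $U$ with
$$\theta_i=e^{-2s(T-z_i)}\quad(i\in L),\qquad \theta_i=(1-\eta)\,\xi_i\quad(i\in D).$$
Here $\eta=\sum_{i\in L}\theta_i\le se^{-2s}<\frac12$ is not random, and $\xi$ is Dirichlet on $D$ with parameters $1+z_i^*$.

- $\lambda_z$ is $e^{-s^3}$ times the uniform distribution on the simplex of probabilities carried by $U$.

The second piece takes care of samples much larger than $s$.

### The concave function

For $j\ge0$, put
$$f_s(j)=T(s)^2-\bigl(T(s)-j\bigr)_+^2,\qquad F_s(x)=s\sum_if_s(x_i).$$
Thus $f_s$ rises from $f_s(0)=0$ to $T(s)^2$. Define

$$V(z)=\exp\Bigl\{s\sum_{i\in L}z_i^2+s\sum_{i\in D}f_s(z_i)\Bigr\}\ \ge1. \tag{5.3}$$

The first lemma bounds from below the probability of a sample under its own hypothesis.

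(5.4) **Lemma.** If $|x|=n$ and $s(x)=t$, then
$$V(x)/\sigma_x[x]\le(20t^3)^n\,e^{F_t(x)}.$$

*Proof.* In this proof, $T$, $L$, $D$ and $\xi$ belong to the hypothesis attached to $x$. Let $u=\#D\le2t$ and $m=x(D)\le n$. The Dirichlet parameters are at least 1, and their sum $\alpha$ is at most $2t+tT\le5t^2$. So
$$E\prod_{i\in D}\xi_i^{x_i}\ \ge\ \frac{\prod_{i\in D}x_i!}{\alpha(\alpha+1)\cdots(\alpha+m-1)}\ \ge\ \frac{\prod_{i\in D}x_i!}{\alpha^m\,m!}\ \ge\ (u\alpha)^{-m}.$$
Since $1-\eta>\frac12$,
$$\sigma_x[x]\ge(20t^3)^{-n}\exp\Bigl\{-2t\sum_{i\in L}(T-x_i)x_i\Bigr\}.$$
Finally, $x_i^2+2(T-x_i)x_i=f_t(x_i)$ for $i\in L$. □

### The discarded pieces

From now on, $s,T,b,H,L,D,U$ refer to $z$, and $n=|x|$. If $x$ is not carried by $U$, then $\nu_z[x]=0$, and the pair $(z,x)$ contributes nothing below. For $x$ carried by $U$, measure the disagreement by
$$d=d(z,x)=\sum_{i\in L}|x_i-z_i|+\#\{i\in H:x_i\le T-2\}.$$

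(5.5) **Definition.** The piece $\sigma_z$ is *discarded at* $x$ if $s\ge s_0$ and $d>3(n+s)/T$. The piece $\lambda_z$ is *discarded at* $x$ if $s\ge s_0$ and $n<s^2$. Other pieces are *kept*.

Discarding is only bookkeeping: all the pieces remain in the prior. Let $w(z,x)$ be the sum of those of $\sigma_z[x]$ and $\lambda_z[x]$ that come from discarded pieces, and put
$$c(z,x)=e^{n}\,w(z,x)/\sigma_x[x].$$

(5.6) **Lemma.** If $s_0$ is large enough, then for every $z$,
$$\sum_xc(z,x)V(x)\le\tfrac12V(z).$$

*Proof.* The sum vanishes if $s<s_0$, so suppose $s\ge s_0$. Let $x$ be carried by $U$, and let $t=s(x)\le s+\min(b,s)$.

*Step 1: changing $t$ to $s$.* We claim

$$F_t(x)\le F_s(x)+6sbT^2. \tag{5.7}$$

The derivative of $T^2-(T-j)_+^2$ with respect to $T$ is $2\min(j,T)\ge0$. So $F_t(x)\le F_s(x)$ if $t\le s$. If $t>s$, then $T(t)\le T+(t-s)/s\le T+1$, and
$$tf_t(j)-sf_s(j)=(t-s)f_t(j)+s\,[f_t(j)-f_s(j)]\le b(T+1)^2+2b(T+1)\le3bT^2.$$
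At most $2s$ of the $x_i$ are nonzero, and (5.7) follows.

*Step 2: the tangent lines.* Since $\sigma_z[x]\le\exp\{-2s\sum_{i\in L}(T-z_i)x_i\}$,

$$\frac1s\log\frac{\sigma_z[x]\,e^{F_s(x)}}{V(z)}\le\sum_{i\in L}\bigl[f_s(x_i)-z_i^2-2(T-z_i)x_i\bigr]+\sum_{i\in D}\bigl[f_s(x_i)-f_s(z_i)\bigr]. \tag{5.8}$$

Take $i\in L$. If $x_i\le T$, the term equals $-(x_i-z_i)^2$. If $x_i>T$, it equals $-(T-z_i)(2x_i-T-z_i)$. In either case it is at most $-|x_i-z_i|$, because the counts are integers and $T-z_i\ge1$.

There are at most $b$ sides in $D\setminus H$, and each contributes at most $T^2$.

Take $i\in H$, so $f_s(z_i)>T^2-1$. If $x_i\le T-2$, the term is at most $-1$. Otherwise it is at most 1, and there are at most $n/(T-2)\le2n/T$ such sides.

So the right side of (5.8) is at most $-d+bT^2+2n/T$. Suppose $\sigma_z$ is discarded at $x$. By (5.7), (5.2) and (5.5),

$$\frac{\sigma_z[x]\,e^{F_t(x)}}{V(z)}\le\exp\Bigl\{-s\Bigl(d-7bT^2-\frac{2n}T\Bigr)\Bigr\}\le e^{-sn/T}. \tag{5.9}$$

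*Step 3: summing.* At most $(2s)^n$ samples of size $n$ are carried by $U$. Also $2s\cdot e\cdot20t^3\le900s^4$. By (5.4) and (5.9), the contribution of $\sigma_z$ to $\sum_xc(z,x)V(x)/V(z)$ is at most
$$\sum_{n\ge1}\bigl(900\,s^4e^{-s/T}\bigr)^n.$$
For the other piece, use $\lambda_z[x]\le e^{-s^3}$, $V(z)\ge1$ and $F_t(x)\le4s^2(T+1)^2$. Only sizes $n<s^2$ occur, so the contribution is at most
$$s^2\,(900s^4)^{s^2}\exp\{4s^2(T+1)^2-s^3\}.$$
Since $T\le3+\log s$, both bounds tend to 0 as $s\to\infty$. Choose $s_0$ so that each is below $\frac14$ for $s\ge s_0$. □

### The weights

There are countably many samples. Choose $\pi_0(z)>0$ with $\sum_z\pi_0(z)V(z)\le1$, and define
$$\pi_{k+1}(x)=\sum_z\pi_k(z)\,c(z,x),\qquad \pi=\sum_{k\ge0}\pi_k .$$
By (5.6), $\sum_z\pi_k(z)V(z)\le2^{-k}$. Since $V\ge1$, the weights $\pi$ are summable. Let
$$\mu=\sum_z\pi(z)\,\nu_z .$$
This measure is finite, and $\mu[x]\ge\pi(x)\sigma_x[x]>0$ for all $x$. The prior is $\mu$ divided by its total mass. The constant cancels from the posterior, and will be ignored.

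By construction, $\sum_z\pi(z)c(z,x)\le\pi(x)$. Multiplying by $e^{-n}\sigma_x[x]$ gives

$$\sum_z\pi(z)\,w(z,x)\le e^{-n}\mu[x]. \tag{5.10}$$

In words, the pieces discarded at $x$ have posterior probability at most $e^{-n}$.

## 6. Proof of the inequality

It remains to deal with the kept pieces. The first lemma is standard. Part a) is essentially the observation of Diaconis and Freedman that $g$ does not depend on the dimension.

(6.1) **Lemma.** Let $v$ be a sample of size $N$, carried by a set with $u$ elements. Let $\lambda$ be the uniform distribution on the corresponding simplex, and let $0<h<\frac12$.

a) If $\frac12|\theta-p_v|\ge h$, then $\theta^v\le p_v^{\,v}\,e^{-Ng(h)}$.

b) $\lambda[v]\ge p_v^{\,v}\big/\binom{N+u-1}{u-1}\ge p_v^{\,v}\,(N+1)^{-u}$.

*Proof.* Claim a). Write $p=p_v$ and $A=\{i:p_i>\theta_i\}$, so $p(A)-\theta(A)\ge h$. By the log-sum inequality,
$$\sum_ip_i\log(p_i/\theta_i)\ge K\bigl(p(A),\theta(A)\bigr)\ge g(h).$$

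Claim b). Dirichlet's integral gives $1/\lambda[v]=\binom{N+u-1}{u-1}\,N!/\prod_iv_i!$. And $p_v^{\,v}\,N!/\prod_iv_i!\le1$, being a multinomial probability. □

(6.2) **Lemma.** If $x$ is carried by $U$ and some piece of $\nu_z$ is kept at $x$, then $s\le\max(s_0,2n)$.

*Proof.* Suppose $s\ge s_0$. If $\lambda_z$ is kept, then $s^2\le n$. Suppose $\sigma_z$ is kept. The set $L\cup H$ has at least $s-b$ sides, and each one missing from $x$ adds at least 1 to $d$. So
$$s-b-n\le d\le3(n+s)/T.$$
By (5.2), $b\le s/10$ and $3/T\le1/10$. Hence $s\le2n$. □

Let $\nu_{z,x}$ be the sum of the pieces of $\nu_z$ kept at $x$.

(6.3) **Lemma.** Fix $h\in(0,\frac12)$. As $n\to\infty$, uniformly in $z$ and in $x$ of size $n$,
$$\int_{\|\theta-p_x\|\ge h}\theta^x\,\nu_{z,x}(d\theta)\le e^{-ng(h)+o(n)}\,\nu_{z,x}[x].$$

*Proof.* We may assume that $x$ is carried by $U$.

*Case 1: $n\ge s^4$.* Here $\lambda_z$ is kept, and $\nu_{z,x}$ has mass at most 2. By (6.1), the ratio of the integral to $\nu_{z,x}[x]$ is at most
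$$2e^{s^3}(n+1)^{2s}e^{-ng(h)}.$$
This suffices, because $s\le n^{1/4}$.

*Case 2: $n<s^4$.* Now $s\to\infty$ with $n$. So we may assume $s\ge s_0$; moreover $T\to\infty$ and $bT/s\to0$, uniformly. It is enough to prove the inequality for each kept piece separately.

If $\lambda_z$ is kept, then $s\le\sqrt n$. By (6.1), the ratio for this piece is at most $(n+1)^{2\sqrt n}e^{-ng(h)}$.

Suppose $\sigma_z$ is kept. By (6.2), $s\le2n$. Therefore
$$d\le9n/T=o(n),\qquad bT=o(n),\qquad \#D\le b+d+\frac n{T-2}=o(n).$$
Write $x_D$ and $x_L$ for the restrictions of $x$ to $D$ and $L$, and similarly for $z$. Under $\sigma_z$, the posterior density of $\xi$ with respect to the uniform distribution is proportional to $\xi^v$, where
$$v=z^*+x_D.$$
Now
$$v-x=(z^*-z^\circ)+(z^\circ-z_L)+(z_L-x_L).$$
The first term has total mass 0, and $\|z^*-z^\circ\|\le b$. The second is carried by the light sides in $B$, so $|z^\circ-z_L|\le bT$. For the third, $|z_L-x_L|\le d$. Consequently
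$$N=|v|=n+o(n),\qquad\|p_v-p_x\|=o(1).$$
Also $|\theta-\xi|=2\eta=o(1)$. Thus $\|\theta-p_x\|\ge h$ entails $\frac12|\xi-p_v|\ge h-o(1)$. By (6.1), the posterior probability of this event under $\sigma_z$ is at most
$$\binom{N+\#D-1}{\#D-1}\,e^{-Ng(h-o(1))}.$$
The binomial coefficient is $e^{o(n)}$ because $\#D=o(n)$. Left continuity of $g$ completes the argument. □

**Proof of (2.4).** It remains to show that b) implies c). Fix $h$ and $\epsilon$. Multiply (6.3) by $\pi(z)$, sum over $z$, and add (5.10). Uniformly over $|x|=n$,
$$\mu_x\{\|\theta-p_x\|\ge h\}\le e^{-n}+e^{-ng(h)+o(n)}.$$
Since $0<g(h)<1$, there is an $n_0$ such that $R(x,h)\ge e^{n(1-\epsilon)g(h)}$ whenever $n>n_0$.

There may be infinitely many samples with $n\le n_0$, so these need an argument too. Suppose $\nu_{z,x}[x]>0$. By (6.2), $s\le\max(s_0,2n_0)$. Up to relabelling the sides, only finitely many triples $(s,U,x)$ arise. So there is an $a>0$, not depending on $z$ or $x$, with
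$$\int_{|\theta-p_x|<h}\theta^x\,\lambda_z(d\theta)\ge a\ge\tfrac a2\,\nu_{z,x}[x].$$
Multiply by $\pi(z)$, sum over these $z$, and use (5.10):
$$R(x,h)\ge\mu_x\{\|\theta-p_x\|<h\}\ge\tfrac a2(1-e^{-1}).$$
A small enough $\psi(h,\epsilon)$ now covers all $n$. □

(6.4) **Remark.** The same prior is consistent in the ordinary sense, in total variation, at every $\theta^0$.

Indeed, in the last part of the proof of (6.3), $x_i-v_i\le T+d=o(n)$ for all $i$. The rest of that proof controls the norm $|\cdot|$. So (6.3) also holds for the event that $\theta_i\le p_x(i)-h$ for some $i$. With (5.10), the posterior probability of this event tends to 0, uniformly in the sample. Under $\theta^0$, the frequencies converge to $\theta^0$ almost surely. Now use
$$|\theta-\theta^0|=2\sum_i(\theta^0_i-\theta_i)_+,$$
splitting the sum into finitely many terms and a tail that is small under $\theta^0$.

## 7. Some facts about compressibility

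Recall that $\mathcal C$ *shatters* $S$ if every subset of $S$ has the form $A\cap S$ with $A\in\mathcal C$. The VC dimension is the supremum of the sizes of finite shattered sets.

(7.1) **Remark.** A class of finite VC dimension is compressible. By Vapnik and Chervonenkis (1971), for each $\epsilon>0$ there is an $m$ such that every $p_x$ is within $\epsilon$, in the norm $\|\cdot\|$, of the frequency vector of some sample of size $m$. Apply (4.1).

(7.2) **Example.** The class of all subsets of an infinite $X$ is not compressible. If $x$ shows $n$ different sides once each, and $s(x^*)\le b$, then $\|x^*-x\|\ge n-b$. So $\gamma\ge\frac12$. No prior is uniformly consistent in total variation.

(7.3) **Example: infinitely many coins.** Let $X$ be the set of finite subsets of $\{1,2,\dots\}$; a side lists the coins that land heads. Let $A_j$ be the event that coin $j$ lands heads. The class $\{A_j\}$ is compressible, and has infinite VC dimension.

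*Proof.* Given $x$ and $m$, consider the finite sets
$$E_l=\{j:p_x(A_j)\ge l/m\},\qquad l=1,\dots,m.$$
Let $q$ be the average of the point masses at $E_1,\dots,E_m$. Then $q(A_j)=\lfloor mp_x(A_j)\rfloor/m$, so $\|q-p_x\|\le1/m$. By (4.1), $\beta(t)=O(\sqrt t)$.

For the dimension, label $2^n$ coins by the subsets of $\{1,\dots,n\}$. Let side $l$ consist of the coins whose label contains $l$. These $n$ sides are shattered. □

Looking only at the first $k$ coins averages the posteriors over what is not observed. So for every $k$ there is a prior on the joint law of $k$ coins that satisfies (2.4c) for their biases, with a $\psi$ that does not depend on $k$.

This is not a statement about frequentist accuracy. If the $k$ coins are independent and fair, and $k$ is much larger than $2^n$, then some coin is likely to land heads every time. The posterior will be nearly sure that this coin is heavily biased.

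(7.4) **Proposition.** Suppose $\mathcal C_0$ has infinite VC dimension, and $\mathcal C$ contains $A\cap A'$ for all $A,A'\in\mathcal C_0$, equal or not. Then $\gamma\ge\frac1{16}$.

*Proof.* Let $\mathcal C_0$ shatter a set $S$ of size $n$, and let $x$ show each side in $S$ once. For $E\subset S$, choose $A_E\in\mathcal C_0$ with $A_E\cap S=E$. Suppose $x^*$ is as in (2.2), with $b\le n/16$. Then
$$x^*(A_E\triangle A_{E'})=x^*(A_E)+x^*(A_{E'})-2x^*(A_E\cap A_{E'})\ge\#(E\triangle E')-4b.$$
So if $A_E$ and $A_{E'}$ have the same trace on the support of $x^*$, then $\#(E\triangle E')\le n/4$. There are at most $2^b$ traces. By the entropy bound for binomial sums,
$$2^n\le2^{n/16}\sum_{j\le n/4}\binom nj\le2^{n/16}\,2^{0.82n}.$$
This is false, so $\kappa(x)>n/16$. □

In particular, no prior is uniformly consistent over the events $A_j\cap A_k$ of (7.3). Combining (7.1), (7.4) and (2.4) shows where the VC condition does give the answer.

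(7.5) **Corollary.** If $\mathcal C$ is closed under intersection, it admits a uniformly consistent prior if and only if its VC dimension is finite.

The last result shows that any successful prior must, like ours, give some observed sides very little chance of recurring.

(7.6) **Proposition.** Let $\mu$ be uniformly consistent over $\mathcal C$. Suppose $\mathcal C$ shatters sets $S_n$ of size $n$, and let $x$ show each side in $S_n$ once. Then, given $x$, the probability that the next throw falls in $S_n$ tends to 0.

*Proof.* Fix $0<\delta<1$, let $m=\lceil\delta n\rceil$, and draw $y$ as in (4.2). Choose $A\in\mathcal C$ whose trace on $S_n$ consists of the sides of $S_n$ that occur in $y$. Then $p_y(A)\ge p_y(S_n)$ and $p_x(A)\le m/n$. Hence
$$\int\theta(S_n)\,\mu_x(d\theta)=E\,p_y(S_n)\le\frac mn+E\|p_y-p_x\|\le\delta+o(1).$$
Let $\delta\to0$. □

For a Dirichlet prior whose parameter has total mass $\alpha$, that probability is at least $n/(n+\alpha)$. So no Dirichlet prior is uniformly consistent over a class of infinite VC dimension.
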